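# When is a time-invariant single index an average of time-varying ones?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direction in a functional single-index model is constant in time, and it is tempting to read it as a time average when the true direction moves. We determine when this reading is correct, for $p\ge3$ continuous covariates and directions of small variation. It is correct to first order, for every link, if and only if the halfspace depth regions of the covariates are homothetic ellipsoids. Otherwise a contrast that is positive at all times can be fitted as negative, and we find the sharp bound for the spurious component. The ellipsoids need not be concentric, and we construct nonelliptical distributions of this kind. Exact averaging holds if and only if the covariates are elliptical with a fixed shape. The main step classifies the distributions whose conditional covariance matrices, given any one projection, are proportional. It also shows that constant conditional covariance forces normality, with no assumption on conditional means.

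## 1. Introduction

For a response process $Y(t)$ and covariates $Z(t)\in\mathbb R^p$, Jiang and Wang (2011) proposed the functional single-index model

$$
\mathbb E(Y(t)\mid Z(t))=\mu(t,\beta_0^TZ(t)). \tag{1.1}
$$

The unknown link $\mu$ may change its shape over time, unlike the links in Bai, Fung and Zhu (2009) and Chen et al. (2015). The direction $\beta_0$ is fixed, and is estimated by a longitudinal version of minimum average variance estimation, or MAVE [Xia et al. (2002)]. In their closing section, Jiang and Wang consider the possibility that in fact

$$
\mathbb E(Y(t)\mid Z(t))=\mu(t,\beta(t)^TZ(t)), \tag{1.2}
$$

and suggest interpreting the constant direction as an average of $\beta(t)$. No conditions are given. We ask for which covariate distributions the interpretation is valid. At the least, it requires that a coefficient which is positive at all times be fitted as positive.

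The closest earlier work concerns linear regression with heterogeneous effects. With one treatment and flexible controls, the coefficient is a convex average of conditional effects [Angrist (1998)]. With several treatments it is contaminated by the effects of the others [Goldsmith-Pinkham, Hull and Kolesár (2024)], because a matrix-weighted average can leave the convex hull of its terms [Chamberlain and Leamer (1976)]. We obtain a similar matrix-weighted formula. In those regressions, however, the conditioning variable is a fixed control. Here it is the index, which may point in any direction. The question therefore becomes one about a multivariate law: when is $\operatorname{cov}(Z\mid\theta^TZ=u)$, for every $\theta$, a scalar function of $u$ times a fixed matrix?

Elliptical laws have this property, but their classical characterization uses conditional means. Linearity of $\mathbb E(Z\mid\theta^TZ)$ for all $\theta$ implies ellipticity [Eaton (1986)]. Adding constant conditional covariance then gives normality [Kelker (1970)]. These two conditions underlie inverse regression [Li (1991), Cook and Weisberg (1991)].

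We solve the covariance problem with no condition on the means. The solutions are the laws whose halfspace depth regions are homothetic ellipsoids, possibly with different centers. For elliptical and, more generally, $\alpha$-symmetric laws, the depth regions are concentric [Nagy, Schütt and Werner (2019)]. To our knowledge, both the classification and its nonelliptical members are new.

Section 2 defines the quantity that is estimated when (1.1) is fitted under (1.2). Section 3 states the main results, and Section 4 gives two examples. Section 5 discusses the consequences. Assumptions and proofs are in the Appendices.

## 2. Methodology

Throughout, $p\ge3$. Observation times are independent of the processes and uniform on $[0,1]$; any positive continuous time density can be reduced to this by a change of time scale. The *design* is the family of laws of $Z(t)$, $0\le t\le1$. Time-invariant covariates are included. Primes on $\mu$ denote derivatives in its second argument.

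### 2.1. The fitted index

Let $(T_{ik},Z_{ik},Y_{ik})$, $k\le N_i$, be the observations on subject $i\le n$. The criterion of Jiang and Wang (2011), divided by the number of observations, is

$$
\hat L(\beta)=\frac1{\sum_iN_i}\sum_{j,\ell}\min_{c_0,c_1,c_2}\sum_{i,k}w_{ikj\ell}
\{Y_{ik}-c_0-c_1(T_{ik}-T_{j\ell})-c_2\beta^T(Z_{ik}-Z_{j\ell})\}^2 .
$$

The weights are proportional to $K\{(T_{ik}-T_{j\ell})/h_t,\ \beta^T(Z_{ik}-Z_{j\ell})/h_z\}$ and sum to one over $(i,k)$. Under (1.2), the population counterpart is, up to an additive constant,

$$
L(\beta)=\int_0^1\mathbb E\operatorname{var}\{\mu(t,\beta(t)^TZ(t))\mid\beta^TZ(t)\}\,dt. \tag{2.1}
$$

This depends only on the line through $\beta$. We call any minimizer of $L$ a *fitted index*. Lemma D.2 shows that minimizers of $\hat L$ converge to the set of fitted indices, so the discrepancies found below persist as $n\to\infty$.

### 2.2. Directions of small variation

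Fix a unit vector $\beta_0$ and let

$$
\beta(t)=\beta_\varepsilon(t)=\beta_0+\varepsilon d(t),
$$

where the *drift* $d:[0,1]\to\beta_0^\perp$ is continuous and $\varepsilon\downarrow0$. This is the regime in which (1.1) is a reasonable working model. Write $L_\varepsilon$ for (2.1) and $\beta^*_\varepsilon$ for any fitted index, rescaled to lie in $\beta_0+\beta_0^\perp$. A link is *admissible* if it satisfies assumption A.2.

### 2.3. Features of the design

For $\theta\ne0$, let $r_t(\theta,u)$ be the density of $\theta^TZ(t)$ and $q_t(\alpha,\theta)$ its $\alpha$-quantile. For $u$ in the interior of its support, put

$$
C_t(\theta,u)=\operatorname{cov}\{Z(t)\mid\theta^TZ(t)=u\}.
$$

This matrix annihilates $\theta$ and is positive definite on $\theta^\perp$. The halfspace depth region of level $\tau\in(0,1/2)$ is

$$
\mathcal R_t(\tau)=\{x:\theta^Tx\le q_t(1-\tau,\theta)\text{ for all }\theta\neq0\}.
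$$

Two sets are homothetic if one is a translate of a positive multiple of the other.

## 3. Asymptotic results

With $U_t=\beta_0^TZ(t)$, define

$$
M_t=\mathbb E\{\mu'(t,U_t)^2C_t(\beta_0,U_t)\},\qquad M=\int_0^1M_t\,dt.
$$

We regard these as positive definite operators on $\beta_0^\perp$.

**Theorem 3.1.** *Under assumptions A.1–A.2, the rescaling of $\beta^*_\varepsilon$ is possible for small $\varepsilon$, and*

$$
\beta_\varepsilon^*=\beta_0+\varepsilon b+o(\varepsilon),\qquad b=M^{-1}\int_0^1M_td(t)\,dt. \tag{3.1}
$$

Suppose that the covariates are time invariant and $\mu(t,u)=c_0(t)+c_1(t)g(u)$. Then the $M_t$ are proportional, and $b$ is an ordinary weighted average whatever the law of $Z$. For such covariates, any first-order failure is thus due to the changing shape of the link, which is the distinctive feature of (1.1).

To measure the failure, let the true direction move along a line: $d(t)=s(t)v$, with $v\ne0$ and $|s(t)|\le1$. With $|x|_M^2=x^TMx$, set

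$$
\Lambda=\min_{c\in\mathbb R}|b-cv|_M\big/|v|_M .
$$

This is the distance of the fit from that line, relative to the amplitude of the true motion.

For positive definite $A,B$ on $\beta_0^\perp$, let $\kappa(A,B)$ be the ratio of the largest to the smallest eigenvalue of $B^{-1}A$. Let $\kappa(\beta_0)\in[1,\infty]$ be its supremum over all pairs of matrices $C_t(\beta_0,u)$.

**Theorem 3.2.** *Under assumption A.1, for every unit vector $\beta_0$,*

$$
\sup_{\mu,s,v}\Lambda=\frac{\sqrt{\kappa(\beta_0)}-1}{\sqrt{\kappa(\beta_0)}+1},
$$

*where $\mu$ ranges over admissible links and the right side is $1$ if $\kappa(\beta_0)=\infty$. The supremum is unchanged if $\mu$ is required to be smooth and strictly increasing in $u$.*

The same function of a projective diameter appears as the contraction coefficient of Birkhoff (1957). Our main result identifies the designs for which it vanishes in every direction.

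**Theorem 3.3.** *Under assumption A.1, the following are equivalent.*

*(a) For every $\beta_0$, admissible link and drift, $b$ lies in the convex hull of $\{d(t):0\le t\le1\}$.*

*(b) For every $\theta\ne0$, the matrices $C_t(\theta,u)$ are proportional to one another as $(t,u)$ varies.*

*(c) There are a positive definite matrix $\Sigma$, scalars $a_t(\alpha)$ and vectors $y_t(\alpha)$ such that, for all $t,\alpha,\theta$,*

$$
q_t(\alpha,\theta)=\theta^Ty_t(\alpha)+a_t(\alpha)(\theta^T\Sigma\theta)^{1/2}. \tag{3.2}
$$

*(d) All the regions $\mathcal R_t(\tau)$ are homothetic to one nondegenerate ellipsoid.*

*If these conditions hold, then $b=\int w(t)d(t)\,dt/\int w(t)\,dt$ with $w(t)=\operatorname{tr}M_t$. If they fail, there are $\beta_0$, a strictly increasing admissible link, a drift and a vector $c$ such that, for all small $\varepsilon$,*

$$
c^T\beta_\varepsilon(t)>0\ \text{ for every }t,\qquad c^T\beta^*_\varepsilon<0 .
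$$

We call a design satisfying these conditions *homothetic*. In such a design, $Z(t)$ is elliptical exactly when the center $y_t(\alpha)$ does not depend on $\alpha$.

**Corollary 3.1.** *Under assumption A.1, let the design be homothetic and fix $t$.*

*(i) If $Z(t)$ is bounded, its support is an ellipsoid.*

*(ii) If $Z(t)$ is centrally symmetric, it is elliptical.*

*(iii) If $C_t(\theta,u)$ is free of $u$ for $p$ linearly independent vectors $\theta$, then $Z(t)$ is normal. This applies when $Z(t)$ has independent coordinates.*

*In particular, a random vector satisfying A.1 is normal if $\operatorname{cov}(Z\mid\theta^TZ)$ is nonrandom for every $\theta$.*

Theorem 3.3 ignores the remainder in (3.1). Requiring an exact average removes precisely the designs with moving centers.

**Theorem 3.4.** *Under assumption A.1, the following are equivalent.*

*(a) For every $\beta_0$, admissible link and drift, and all sufficiently small $\varepsilon$, every $\beta^*_\varepsilon$ lies in the convex hull of $\{\beta_\varepsilon(t):0\le t\le1\}$.*

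*(b) $Z(t)=y_t+\Sigma^{1/2}X_t$, where $y_t$ is nonrandom, $X_t$ is spherically symmetric and $\Sigma$ does not depend on $t$.*

## 4. Examples

### 4.1. Example I: A reversed sign

Let $Z$ be time invariant and uniform on the regular tetrahedron

$$
|z_2+z_3|<1+z_1,\qquad |z_2-z_3|<1-z_1 .
$$

Its coordinates are uncorrelated and have equal variances. Take $\beta_0=(1,0,0)^T$. Given $Z_1=u$, the variables $Z_2\pm Z_3$ are independent and uniform. Hence, on $\beta_0^\perp$,

$$
r(\beta_0,u)=\tfrac34(1-u^2),\qquad C(\beta_0,u)=\frac16\begin{pmatrix}1+u^2&2u\\2u&1+u^2\end{pmatrix}.
$$

Put $s=2t-1$, and let $\mu(t,u)=u+su^2/2$ for $|u|\le2$. This link is increasing on the support of $Z_1$. Since $\mathbb EZ_1^2=1/5$ and $\mathbb EZ_1^4=3/35$,

$$
6M_t=\begin{pmatrix}6/5+2s^2/7&4s/5\\4s/5&6/5+2s^2/7\end{pmatrix}.
$$

Formula (3.1) now gives

$$
\beta_\varepsilon(t)=\big(1,\ \varepsilon(2t-1),\ -\varepsilon/10\big)^T
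\quad\Longrightarrow\quad
\beta^*_\varepsilon=\big(1,\ 0,\ 9\varepsilon/85\big)^T+o(\varepsilon).
$$

The third coefficient is constant and negative, yet its fitted value is positive. The eigenvalues of $C(\beta_0,u)$ are $(1\pm u)^2/6$, so $\kappa(\beta_0)=\infty$. For other increasing links, the spurious displacement is therefore almost as large as the true motion.

### 4.2. Example II: Homothetic designs that are not elliptical

Let $f_0$ be the standard normal density on $\mathbb R^p$ or the uniform density on the unit ball. Let $A$ have its one-dimensional marginal law. Take any smooth, even, nonzero function $\psi:\mathbb R\to\mathbb R^p$ supported in $[-1/2,1/2]$.

**Theorem 4.1.** *For all small $\eta>0$, there is a density satisfying A.1 under which*

$$
\theta^TZ\ \overset{\mathcal D}=\ A+\eta\,\theta^T\psi(A)\qquad\text{for every unit vector }\theta .
$$

*This design is homothetic and is not elliptical.*

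The depth regions are the balls of radius $a$ centered at $\eta\psi(a)$. The centers can thus trace any sufficiently small curve of this form. For these laws, the fitted index is always an average to first order, but is not always an exact average.

## 5. Discussion and conclusions

An attraction of MAVE under (1.1) is that it needs no symmetry of the covariates. Its interpretation under (1.2) does not share this freedom. Averaging fails for some link whenever the covariates fill a box, are independent but not jointly normal, or are normal with a correlation matrix that changes over time. Theorem 3.2 measures the worst case through conditional covariances given time and the index, which involve only two-dimensional smoothing. When $\kappa(\beta_0)$ is large and an average is wanted, it is safer to estimate $\beta(t)$ locally in time, as Jiang and Wang also suggest, and to average afterward.

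The positive results concern small variation of the direction. All results concern global minimizers of the criterion and continuously distributed covariates. Discrete covariates and the convergence of the iterative algorithm are not treated.

## Appendix A: Assumptions

**A.1** $Z(t)$ has a density $f_t$ that is positive on an open convex set $D_t\subseteq\mathbb R^p$ and zero elsewhere. The map $(t,z)\mapsto f_t(z)$ is continuous at every $(t,z)$ with $z\notin\partial D_t$. Also, $f_t(z)\le c(1+|z|)^{-p-7}$.

**A.2** The functions $\mu,\mu',\mu'',\mu'''$ are jointly continuous, and the last three are bounded. For each $t$, $\mu(t,\cdot)$ is not constant on the interval $\beta_0^TD_t$.

**A.3** Subjects are i.i.d. The $N_i$ are positive, bounded and independent of the times and processes. The response is bounded, and $\operatorname{var}\{Y(t)\mid Z(t)=z\}$ is bounded and continuous in $(t,z)$. The kernel is a symmetric Lipschitz density with compact support. The bandwidths satisfy $h_t\asymp h_z\asymp h\to0$ and $nh^2/\log n\to\infty$.

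Assumption A.1 covers normal laws and uniform laws on convex bodies. Assumption A.3 is used only in Lemma D.2. Lemma D.1 supplies the continuity and differentiability used in the proofs.

## Appendix B: Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** For fixed $\beta$, the quantity $[\int\mathbb E\operatorname{var}\{X_t\mid\beta^TZ(t)\}dt]^{1/2}$ is a seminorm of $X$, dominated by its $L^2$ norm. Hence $L_\varepsilon^{1/2}-L_0^{1/2}=O(\varepsilon)$ uniformly in $\beta$. Each $L_\varepsilon$ is continuous on the unit sphere, so minimizers exist.

If $L_0(\beta)=0$, then $\mu(t,\beta_0^Tz)$ is constant on every section of $D_t$ orthogonal to $\beta$. Unless $\beta$ is parallel to $\beta_0$, we can differentiate along some $v\perp\beta$ with $v^T\beta_0\neq0$. This gives $\mu'(t,\cdot)=0$ on $\beta_0^TD_t$, contrary to A.2. Thus unit minimizers of $L_\varepsilon$ tend to $\pm\beta_0$.

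Let $\beta=\beta_0+\gamma$ with $\gamma\perp\beta_0$. Taylor expansion gives

$$
\mu(t,\beta_\varepsilon(t)^TZ)=\mu(t,\beta^TZ)+\mu'(t,\beta^TZ)\{\varepsilon d(t)-\gamma\}^TZ+O\{(\varepsilon^2+|\gamma|^2)|Z|^2\}.
$$

The first term has seminorm zero. Moreover, $\mathbb E\{\mu'(t,\beta^TZ)^2C_t(\beta,\beta^TZ)\}\to M_t$ uniformly in $t$ as $\gamma\to0$. Therefore

$$
\begin{aligned}
L_\varepsilon(\beta_0+\gamma)&=\int\{\varepsilon d(t)-\gamma\}^TM_t\{\varepsilon d(t)-\gamma\}\,dt+o(\varepsilon^2+|\gamma|^2)\\
&=c_0\varepsilon^2+|\gamma-\varepsilon b|_M^2+o(\varepsilon^2+|\gamma|^2),
\end{aligned}
$$

where $c_0$ is a constant. Comparing a minimizer with $\gamma=\varepsilon b$ proves (3.1). $\square$

**Proof of Theorem 3.2.** Write $\kappa=\kappa(\beta_0)$ and $M_\pm=\frac12\int(1\pm s)M_t\,dt$. Constant $s$ gives $\Lambda=0$, so we may assume that both matrices are positive definite. We have $b=Bv$, where

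$$
B=(M_++M_-)^{-1}(M_+-M_-)
$$

is self-adjoint for the inner product defined by $M$.

The maximum of $\Lambda$ over $v$ is half the difference of the extreme eigenvalues of $B$. The upper bound follows by taking $c$ to be their midpoint. It is attained at the sum of the corresponding unit eigenvectors.

Let $e^x\ge e^y$ be the extreme eigenvalues of $M_-^{-1}M_+$. Then

$$
\max_v\Lambda=\frac{\tanh(x/2)-\tanh(y/2)}2\le\tanh\frac{x-y}4, \tag{B.1}
$$

with equality when $x+y=0$.

For finite $\kappa$, the inequality $\kappa(A_1,A_2)\le\kappa$ means that

$$
(\xi^TA_1\xi)(\zeta^TA_2\zeta)\le\kappa\,(\zeta^TA_1\zeta)(\xi^TA_2\xi)\qquad\text{for all }\xi,\zeta\in\beta_0^\perp .
$$

This is linear in each matrix, so it passes to positive mixtures. Both $M_\pm$ are positive mixtures of the $C_t(\beta_0,u)$. Hence $x-y\le\log\kappa$, and (B.1) gives the upper bound. For $\kappa=\infty$, the bound is immediate from (B.1).

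For the lower bound, choose $C_j=C_{t_j}(\beta_0,u_j)$, $j=1,2$, with $\kappa(C_1,C_2)$ approaching $\kappa$. By continuity, we may take distinct $t_1,t_2\in(0,1)$. Choose $k_1,k_2>0$ so that the extreme eigenvalues of $(k_2C_2)^{-1}k_1C_1$ have product one. Let $s=1$ near $t_1$ and $s=-1$ near $t_2$. Define a link by $\mu(t,0)=0$ and

$$
\mu'(t,u)=\Big\{\eta+\sum_{j=1}^2k_j\,\psi_j(t,u)/r_{t_j}(\beta_0,u_j)\Big\}^{1/2},
$$

where $\psi_j$ is a smooth probability density supported within distance $\eta$ of $(t_j,u_j)$. This link is admissible, smooth and strictly increasing. As $\eta\to0$, we have $M_+\to k_1C_1$ and $M_-\to k_2C_2$, and equality holds in (B.1) in the limit. $\square$

## Appendix C: Proofs of the characterizations

**Proof of Theorem 3.3.**

*Equivalence of (a) and (b).* Condition (a) forces $\Lambda=0$ for every drift along a line. By Theorem 3.2, $\kappa(\beta_0)=1$ for all $\beta_0$, which is (b). Conversely, (b) gives $M_t=w(t)S$ for a fixed $S$. This proves (a) and the formula for $b$.

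If (b) fails, Theorem 3.2 supplies a strictly increasing link and a drift $s(t)v$ with $b\notin\mathbb Rv$. Take a unit vector $c$ orthogonal to $\beta_0$ and $v$, with $c^Tb<0$. Adding the constant $\eta c$ to the drift adds $\eta c$ to $b$. Any $0<\eta<-c^Tb$ gives the reversal of sign.

*Proof that (b) implies (c).* Put

$$
H_t(\alpha,\theta)=\int_\alpha^1q_t(\alpha',\theta)\,d\alpha'
=\mathbb E\big[\theta^TZ(t)\,1\{\theta^TZ(t)>q_t(\alpha,\theta)\}\big].
$$

Up to a factor, this is the support function of a zonoid trimmed region [Koshevoy and Mosler (1997)]. By (D.2), the vector $\mathbb E[Z1\{\theta^TZ>q_t\}]$ has Jacobian $r_tC_t$ in $\theta$. Since $C_t\theta=0$, this vector is the gradient of $H_t$. Thus $H_t$ is twice continuously differentiable in $\theta\neq0$, and

$$
\nabla^2H_t(\alpha,\theta)=r_t(\theta,q)\,C_t(\theta,q),\qquad q=q_t(\alpha,\theta). \tag{C.1}
$$

This identity is known in the theory of floating bodies, where it goes back to Dupin, and for expected shortfall [Bertsimas, Lauprete and Samarov (2004)].

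Define

$$
\sigma(\theta)=H_0(\tfrac12,\theta)-\tfrac12\theta^T\mathbb EZ(0)=\tfrac12\mathbb E\big|\theta^TZ(0)-q_0(\tfrac12,\theta)\big| .
$$

This function is positive, even and homogeneous of degree one. Fix $(t,\alpha)$ and write $H=H_t(\alpha,\cdot)$. By (b) and (C.1), $\nabla^2H=\lambda\nabla^2\sigma$, where $\lambda$ is a continuous function of $\theta$, homogeneous of degree zero.

We show that $\lambda$ is constant, adapting the classical argument for totally umbilic surfaces. Restrict $H$ and $\sigma$ to an affine hyperplane $\theta_0+\theta_0^\perp$, identified with $\mathbb R^{p-1}$. The restriction of $\sigma$ has a positive definite Hessian, so its gradient is a local $C^1$ diffeomorphism. On a small cube, the map $\Psi=\nabla H\circ(\nabla\sigma)^{-1}$ has Jacobian $\lambda I$. Hence $\Psi_j$ depends only on $x_j$. Since $p-1\ge2$,

$$
\lambda=\Psi_1'(x_1)=\Psi_2'(x_2).
$$

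It follows that $\lambda$ is locally constant, and so constant on $\mathbb R^p\setminus\{0\}$.

Now $H-\lambda\sigma$ is homogeneous with zero Hessian, so it is linear. We have shown that

$$
H_t(\alpha,\theta)=\theta^Tx_t(\alpha)+\lambda_t(\alpha)\sigma(\theta).
$$

The two terms are the odd and even parts of $H_t$ in $\theta$, so each is differentiable in $\alpha$. With $y_t=-x_t'$ and $a_t=-\lambda_t'$,

$$
q_t(\alpha,\theta)=\theta^Ty_t(\alpha)+a_t(\alpha)\sigma(\theta). \tag{C.2}
$$

The identity $q_t(\alpha,-\theta)=-q_t(1-\alpha,\theta)$ then gives

$$
y_t(1-\alpha)=y_t(\alpha),\qquad a_t(1-\alpha)=-a_t(\alpha). \tag{C.3}
$$

Thus $2a_t(\alpha)\sigma(\theta)=q_t(\alpha,\theta)-q_t(1-\alpha,\theta)$, which is positive for $\alpha>1/2$. By (C.3), the two terms of (C.2) are square integrable and orthogonal in $L^2(0,1)$. Therefore

$$
\mathbb E\{\theta^TZ(t)\}^2=\int_0^1\{\theta^Ty_t(\alpha)\}^2d\alpha+\sigma(\theta)^2\int_0^1a_t(\alpha)^2d\alpha .
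$$

So $\sigma^2$ is a quadratic form. It is positive definite because $\sigma>0$. This proves (c).

*Proof that (c) implies (b) and (d).* Now put $\sigma(\theta)=(\theta^T\Sigma\theta)^{1/2}$. Relations (C.3) follow as before, and $\lambda_t(\alpha)=\int_\alpha^1a_t$ is positive and symmetric about $1/2$. Taking odd and even parts of $\partial_\alpha q_t=1/r_t$ shows that $y_t'(\alpha)$ and $a_t'(\alpha)$ exist and are jointly continuous in $(t,\alpha)$. From (C.1) and (D.1), at $q=q_t(\alpha,\theta)$,

$$
\begin{aligned}
\mathbb E\{Z(t)\mid\theta^TZ(t)=q\}&=y_t(\alpha)+a_t(\alpha)\nabla\sigma(\theta),\\
C_t(\theta,q)&=\lambda_t(\alpha)\{\theta^Ty_t'(\alpha)+a_t'(\alpha)\sigma(\theta)\}\nabla^2\sigma(\theta).
\end{aligned}\tag{C.4}
$$

This gives (b). For $\alpha>1/2$, the right side of (3.2) is the support function of an ellipsoid with shape $\Sigma$, which gives (d).

*Proof that (d) implies (c).* We use the observation of Kong and Zuo (2010) that smooth depth contours determine the quantiles. Let $x$ be a boundary point of $\mathcal R_t(\tau)$. The function $q_t(1-\tau,\theta)-\theta^Tx$ has minimum zero on the unit sphere, since otherwise $x$ would be interior. A minimizer must be the unique outer normal at $x$. Every unit vector is such a normal, so $q_t(1-\tau,\cdot)$ is the support function of the ellipsoid. This is (3.2) for $\alpha>1/2$. Reflection gives $\alpha<1/2$, and continuity gives $\alpha=1/2$. $\square$

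**Proof of Corollary 3.1.** We omit $t$.

(i) As $\alpha\to1$, $q(\alpha,\cdot)$ tends to the support function of $D$. Its odd and even parts converge separately, so the limit has the form (3.2).

(ii) Symmetry about $m$ gives $q(\alpha,\theta)+q(1-\alpha,\theta)=2\theta^Tm$, so $y\equiv m$ by (C.3). The law of $\theta^T(Z-m)/\sigma(\theta)$ is then free of $\theta$, which is ellipticity.

(iii) In (C.4), $\lambda a'$ is symmetric about $1/2$ and $\lambda y'$ is antisymmetric. Constancy therefore forces $\theta^Ty'=0$ and $\lambda a'=c>0$. The $p$ directions together give $y'=0$. Since $\lambda'=-a$, we obtain $(\log\lambda)'=-aa'/c$, so $\lambda$ is proportional to $\exp\{-a^2/(2c)\}$. As $\lambda$ vanishes at $0$ and $1$, the range of $a$ is $\mathbb R$. The law with quantile function $a$ has density $1/a'=\lambda/c$, and so is normal. Hence every projection of $Z$ is normal.

For the last assertion, nonrandom conditional covariances satisfy Theorem 3.3(b), so (iii) applies. $\square$

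**Proof of Theorem 3.4.**

*Proof that (b) implies (a).* It suffices to show that $\beta^*_\varepsilon$ is a positive mixture of the $\beta_\varepsilon(t)$. This property is invariant under linear changes of coordinates, so take $\Sigma=I$. Put

$$
\theta_t=\beta_\varepsilon(t)/|\beta_\varepsilon(t)|,\qquad
g_{t,\varepsilon}(u)=\mu\big(t,\ \beta_\varepsilon(t)^Ty_t+|\beta_\varepsilon(t)|u\big).
$$

Let a unit vector $\beta$ make angle $\phi_t$ with $\theta_t$. By spherical symmetry, $L_\varepsilon(\beta)=\int\ell_{t,\varepsilon}(\phi_t)\,dt$, where

$$
\ell_{t,\varepsilon}(\phi)=\mathbb E\operatorname{var}\{g_{t,\varepsilon}(X_{t1}\cos\phi+X_{t2}\sin\phi)\mid X_{t1}\}.
$$

The conditioning variable no longer depends on $\phi$. Hence this even function is twice differentiable, and its second derivative is jointly continuous in $(t,\varepsilon,\phi)$. By A.2,

$$
\ell_{t,0}''(0)=2\mathbb E\{g_{t,0}'(X_{t1})^2X_{t2}^2\}>0 .
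$$

So $\ell'_{t,\varepsilon}(\phi)/\sin\phi$, extended continuously to $\phi=0$, is positive for all $t$ when $\varepsilon$ and $\phi$ are small.

By Theorem 3.1, all the angles $\phi_t$ are small at a unit minimizer $\beta$ of the appropriate sign. The gradient on the sphere vanishes there, which gives

$$
\int\frac{\ell_{t,\varepsilon}'(\phi_t)}{\sin\phi_t}\,(\theta_t-\beta\cos\phi_t)\,dt=0 .
$$

This exhibits $\beta$ as a positive mixture of the $\theta_t$.

*Proof that (a) implies (b).* By Theorems 3.1 and 3.3, the design is homothetic. We must show that each $y_t$ is constant. Suppose instead that $e_3^Ty_{t_0}(\alpha)$ is not constant, for some time $t_0$ and vector $e_3$.

In the $\Sigma$-orthogonal complement of $e_3$, choose $e_1,e_2$ orthogonal to each other in both the Euclidean and the $\Sigma$ inner products, with $|e_1|=1$. Rescale $\Sigma,e_2,e_3$ so that the three vectors are $\Sigma$-orthonormal. Write $Z_j=e_j^TZ(t)$ and $y_j=e_j^Ty_t$, and take $\beta_0=e_1$.

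*Step 1: A conditional third moment.* Put

$$
\Gamma_t(u)=r_t(e_1,u)\operatorname{cov}(Z_2^2,Z_3\mid Z_1=u).
$$

For $\theta=e_1+\gamma e_3$ and $0<\alpha_1<\alpha_2<1$, (C.4) gives

$$
\mathbb E\big[Z_2^2\,1\{q_t(\alpha_1,\theta)<\theta^TZ\le q_t(\alpha_2,\theta)\}\big]
=\int_{\alpha_1}^{\alpha_2}\Big\{y_2^2+\lambda_ta_t'+\lambda_t\frac{y_1'+\gamma y_3'}{\sqrt{1+\gamma^2}}\Big\}\,d\alpha .
$$

Differentiating at $\gamma=0$ by (D.2), we obtain

$$
\Gamma_t\{q_t(\alpha_1,e_1)\}-\Gamma_t\{q_t(\alpha_2,e_1)\}=\int_{\alpha_1}^{\alpha_2}\lambda_ty_3'\,d\alpha .
$$

Thus $\Gamma_{t_0}$ is not constant.

*Step 2: Choice of link and drift.* There is a smooth $\psi\ge0$, compactly supported in $e_1^TD_{t_0}$, with $\int\psi\psi'\Gamma_{t_0}\,du\ne0$. Otherwise every mollification of $\Gamma_{t_0}$ by a kernel $\psi^2$ would have zero derivative. By continuity, $\int\psi\psi'\Gamma_t\,du$ keeps its sign for $t$ in a small interval $J$ containing $t_0$.

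The set $\{(t,u):u\in e_1^TD_t\}$ is relatively open. A partition of unity in $t$ therefore gives an admissible link for which $\mu'\ge0$ has compact support in this set and $\mu'(t,\cdot)=\psi$ on $J$.

Choose a continuous $s\not\equiv0$, supported in $J$, with $\int ws\,dt=0$. Let $d(t)=s(t)e_2$. Then $b=0$, and

$$
I=\int s(t)^2\int\mu'\mu''\Gamma_t\,du\,dt\neq0 .
$$

*Step 3: A better index.* By (a), $\beta^*_\varepsilon=e_1+\varepsilon b_\varepsilon e_2$, where $b_\varepsilon\to0$. Put

$$
U=\beta_\varepsilon^{*T}Z(t),\quad \delta=\varepsilon\{s(t)-b_\varepsilon\},\quad V=\mu(t,U+\delta Z_2),\quad R=V-\mathbb E(V\mid U).
$$

Norms, inner products and remainders below refer to $L^2$ over both $t$ and $Z(t)$. In particular, $\|R\|^2=L_\varepsilon(\beta^*_\varepsilon)=O(\varepsilon^2)$. With $v_k(u)=\mathbb E(Z_2^k\mid U=u)$,

$$
\mathbb E(V\mid U)=m_1(U)+\delta^2m_2(U)+O(\varepsilon^3),\qquad m_1=\mu+\delta\mu'v_1,\quad m_2=\tfrac12\mu''v_2 .
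$$

By (C.4), $v_1$ has a $u$-derivative that is jointly continuous in time, direction and $u$. Since $\mu'$ has compact support, $(\mu'v_1)'$ and $m_2$ are bounded and uniformly equicontinuous in $u$, over all $t$ and small $\varepsilon$.

Let $\tilde m_2$ be a mollification of $m_2$ at scale $\varepsilon^{1/2}$. Then $\tilde m_2-m_2=o(1)$ and $\tilde m_2'=O(\varepsilon^{-1/2})$, uniformly. Set $\tilde m=m_1+\delta^2\tilde m_2$ and $\gamma=x\varepsilon^2$, with $x$ fixed. The preceding bounds give

$$
\tilde m(U+\gamma Z_3)=\tilde m(U)+\gamma m_1'(U)Z_3+o(\varepsilon^3),\qquad
\tilde m(U)-\mathbb E(V\mid U)=o(\varepsilon^2).
$$

As $R$ is orthogonal to functions of $(t,U)$,

$$
\begin{aligned}
L_\varepsilon(\beta^*_\varepsilon+\gamma e_3)&\le\|V-\tilde m(U+\gamma Z_3)\|^2\\
&=\|R\|^2-2\gamma\langle R,m_1'(U)Z_3\rangle+\gamma^2\|m_1'(U)Z_3\|^2+o(\varepsilon^4).
\end{aligned}
$$

Because $\beta^*_\varepsilon$ lies in the span of $e_1$ and $e_2$, (C.4) gives $\operatorname{cov}(Z_2,Z_3\mid U)=0$. Hence

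$$
\operatorname{cov}(V,Z_3\mid U)=\tfrac12\delta^2\mu''(t,U)\operatorname{cov}(Z_2^2,Z_3\mid U)+O_{L^1}(\varepsilon^3).
$$

It follows that $\langle R,m_1'(U)Z_3\rangle=\varepsilon^2I/2+o(\varepsilon^2)$. For a constant $c$ not depending on $x$,

$$
L_\varepsilon(\beta^*_\varepsilon+\gamma e_3)-L_\varepsilon(\beta^*_\varepsilon)\le\varepsilon^4\{-xI+cx^2+o(1)\}.
$$

Take $x$ small and of the same sign as $I$. The right side is then negative for small $\varepsilon$, contradicting minimality. $\square$

**Proof of Theorem 4.1.** Let $k$ be the density of $A$, and define

$$
F(\xi)=\int_{-1/2}^{1/2}\big\{e^{i\eta\xi^T\psi(a)}-1\big\}\cos(a|\xi|)\,k(a)\,da .
$$

For small $\eta$ and every unit $\theta$, the map $a\mapsto a+\eta\theta^T\psi(a)$ is an increasing diffeomorphism, equal to the identity outside $[-1/2,1/2]$. Let $k_\theta$ be the density of the image of $A$. Since $k$ and $\psi$ are even,

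$$
F(\tau\theta)=\int e^{i\tau u}\{k_\theta(u)-k(u)\}\,du,\qquad\tau\in\mathbb R. \tag{C.5}
$$

The function $k_\theta-k$ is smooth and supported in $[-1/2,1/2]$. It and its first $p+1$ derivatives are $O(\eta)$, uniformly in $\theta$. Integration by parts gives $|F(\xi)|\le c\eta(1+|\xi|)^{-p-1}$. Also $F(-\xi)=\overline{F(\xi)}$. The inverse Fourier transform $g$ of $F$ is therefore real and continuous, with $\sup|g|=O(\eta)$.

The function $\cos\{a(\zeta^T\zeta)^{1/2}\}$ is entire on $\mathbb C^p$, and

$$
\big|\operatorname{Im}(\zeta^T\zeta)^{1/2}\big|^2=\tfrac12\big(|\zeta^T\zeta|-\operatorname{Re}\zeta^T\zeta\big)\le|\operatorname{Im}\zeta|^2 .
$$

So for small $\eta$, $F$ has an entire extension bounded by $2\exp(\tfrac34|\operatorname{Im}\zeta|)$. By the Paley–Wiener–Schwartz theorem, an entire function bounded by a multiple of $\exp(\rho|\operatorname{Im}\zeta|)$ is the Fourier transform of a distribution supported in $\{|z|\le\rho\}$ [Hörmander (1983), Theorem 7.3.1]. Hence $g$ vanishes outside the ball of radius $3/4$.

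On that ball $f_0$ is bounded away from zero, and $\int g=F(0)=0$. Thus $f_0+g$ is a density satisfying A.1 when $\eta$ is small. By (C.5), its projections have densities $k_\theta$. So (3.2) holds with $\Sigma=I$, with $a(\alpha)$ the quantile function of $A$, and with $y(\alpha)=\eta\psi\{a(\alpha)\}$. As $y$ is not constant, the proof of Corollary 3.1(ii) shows that the law is not centrally symmetric. $\square$

## Appendix D: Auxiliary results

Let $\mathcal O=\{(t,\theta,u):\theta\ne0,\ u\in\theta^TD_t\}$. Under A.1, this set is relatively open.

**Lemma D.1.** *Assume A.1. Let $\varphi(z)$ be jointly continuous in $z$ and in any parameters on which it depends, with $|\varphi(z)|\le c(1+|z|)^3$ locally uniformly in those parameters.*

*(i) On $\mathcal O$, $r_t$ is positive and continuous, and the conditional means of $\varphi$ and $\varphi^2$ given $\theta^TZ(t)=u$ are jointly continuous.*

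*(ii) $\mathbb E\operatorname{var}\{\varphi(Z(t))\mid\theta^TZ(t)\}$ is jointly continuous in $t$, $\theta\neq0$ and the parameters.*

*(iii) The quantile $q=q_t(\alpha,\theta)$ is jointly continuous, and is continuously differentiable in $(\alpha,\theta)$, with*

$$
\partial_\alpha q=1/r_t(\theta,q),\qquad\nabla_\theta q=\mathbb E(Z\mid\theta^TZ=q). \tag{D.1}
$$

*If $\varphi$ does not depend on $\theta$, then*

$$
\nabla_\theta\,\mathbb E\big[\varphi(Z)1\{\theta^TZ>q_t(\alpha,\theta)\}\big]=r_t(\theta,q)\operatorname{cov}\{\varphi(Z),Z\mid\theta^TZ=q\}. \tag{D.2}
$$

**Proof.** After relabeling and reflecting coordinates, suppose that $\theta_1>0$. Write $z=(z_1,\tilde z)$, $\theta=(\theta_1,\tilde\theta)$ and $x=(u-\tilde\theta^T\tilde z)/\theta_1$. For $j=0,1,2$,

$$
r_t(\theta,u)\,\mathbb E(\varphi^j\mid\theta^TZ=u)=\theta_1^{-1}\int(\varphi^jf_t)(x,\tilde z)\,d\tilde z .
$$

Unless $u$ is an endpoint of $\theta^TD_t$, convexity implies that the hyperplane meets $\partial D_t$ in a set of zero $(p-1)$-dimensional measure. Dominated convergence shows that these integrals are continuous at such points. This proves (i).

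The integrals are also bounded by $c(1+|u|)^{-2}$, locally uniformly in the parameters, and they vanish outside the closure of $\theta^TD_t$. Dominated convergence applied to $\int r_t\operatorname{var}(\varphi\mid\theta^TZ=u)\,du$ proves (ii).

For (iii), put $G(\theta,u)=\int\!\int_x^\infty\varphi f_t\,dz_1\,d\tilde z$. The inner integral is locally Lipschitz in $(\theta,u)$, with constant $O\{(1+|\tilde z|)^{-p}\}$. At a point of $\mathcal O$, it is differentiable for almost every $\tilde z$. Hence

$$
\partial_uG=-r_t\,\mathbb E(\varphi\mid\theta^TZ=u),\qquad\nabla_\theta G=r_t\,\mathbb E(\varphi Z\mid\theta^TZ=u),
$$

and both are continuous by the same argument. The case $\varphi=1$ and the implicit function theorem give the assertions about $q$. The chain rule then gives (D.2). $\square$

**Lemma D.2.** *Assume A.1–A.3 and (1.2), with $\beta(t)$ continuous. Let $c_*=\int\mathbb E\operatorname{var}\{Y(t)\mid Z(t)\}\,dt$. Then*

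$$
\sup_{|\beta|=1}|\hat L(\beta)-L(\beta)-c_*|\to0\quad\text{in probability}.
$$

*Consequently, the distance from a minimizer of $\hat L$ on the unit sphere to the set of unit fitted indices tends to zero in probability.*

**Proof.** The local residual variance at $(t,\beta,u)$ is a function of finitely many kernel averages. These are averages of $1$, $Y$ or $Y^2$, times monomials of degree at most two in $(T-t)/h_t$ and $(\beta^TZ-u)/h_z$.

Each is a mean of $n$ independent subject terms, bounded by $O(h^{-2})$ and with variance $O(h^{-2})$. Its Lipschitz constant in $(t,\beta,u)$ is $O_p(h^{-3})$. Bernstein's inequality on a grid of polynomial size shows that it differs from its expectation by $o_p(1)$, uniformly on compact sets.

On compact subsets of $\mathcal O$ with $0<t<1$, Lemma D.1 shows that the expectation converges uniformly. Its limit is $r_t\,\mathbb EN$ times the corresponding conditional moment of $Y$ and moment of $K$. The limiting local design matrix is nonsingular. So the local residual variance converges uniformly on these sets to $\operatorname{var}(Y\mid T=t,\beta^TZ=u)$.

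Choose a compact subset of $\{(t,z):0<t<1,\ z\in D_t\}$ with probability at least $1-\eta$. For outer summands of $\hat L$ whose $(T_{j\ell},Z_{j\ell})$ lies in this set, apply the preceding convergence and the uniform law of large numbers. Every summand lies between $0$ and $\sup Y^2$, so the others contribute $O(\eta)+o_p(1)$, uniformly in $\beta$. Letting $\eta\to0$ proves the first claim. The second follows from continuity of $L$ and compactness of the sphere. $\square$
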